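\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[title]{appendix}
\usepackage{hyperref}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Out}{\mathcal{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\title{How Much Dependence the Brockwell Transform Can Lose---A Channel Simulation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{wang2024} showed that if the Brockwell transform $Z$ of $X$ is independent of $Y$, then so is $X$, provided that the atoms of $X$ are well-ordered and the randomizer $U>0$ has $q=P(U\le 1)>0$. We determine what else the transform guarantees when $0<q<1$. Up to Blackwell equivalence, and for suitable laws of $X$ and $U$, the channel from a finite-valued function of $X$ to $Z$ can be \emph{any} finite channel whose minimax guessing probability exceeds $q$. That probability is never below $q$. For finite-valued $X$, the finite channels that occur are exactly the triangular ones whose guessing probability exceeds $q$. We deduce, for each dependent pair with a finite-valued first coordinate, the critical $q$ below which its dependence can be erased after that coordinate is split into smaller atoms. For $q<1/2$, the supremum of $I(X;Y)$ subject to independence of $Z$ and $Y$ is $\log(1/q)$. We also bound $I(Z;Y)$ from below in terms of $q$ and $I(X;Y)$. When $q\le1/2$ or $I(X;Y)\ge\log 2$, the bound cannot be improved even for finite-valued $X$.
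\end{abstract}

\section{Introduction}

Many tests of independence begin by standardizing each variable. For a real random variable $X$ whose distribution function $F$ may have jumps, a common choice is the transform of \citet{brockwell2007},
\[
Z=F(X-)+U\bigl(F(X)-F(X-)\bigr).
\]
A test applied to $Z$ can detect only the dependence that survives the transform. Throughout, a \emph{randomizer} is a random variable $U>0$ independent of $(X,Y)$, where $Y$ is the variable against which $X$ is tested. Its \emph{level} is $q=P(U\le1)$.

For $U$ uniform on $(0,1)$ nothing is lost, because the quantile function recovers $X$ from $Z$ \citep{ruschendorf2009}. This case underlies the tests of \citet{bottcher2020} and \citet{cai2022}, and the same recovery works whenever $q=1$. \citet[Theorem 4]{wang2024} allows every level $q>0$ and obtains
\begin{equation}\label{eq:wang}
Z\indep Y\ \Longrightarrow\ X\indep Y
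\end{equation}
when the set $D_F$ of atoms of $X$ is well-ordered by $\le$. Some condition on $F$ is needed.\footnote{Let $P(X=-1)=1/4$ and $P(X=-j)=3\cdot2^{-j-1}$ for $j\ge2$, and let $U$ be uniform on $(0,3)$. The atom $-1$ contributes density $1/3$ to $Z$ on $(3/4,3/2)$. The atom $-j$, $j\ge2$, does so on $(3\cdot2^{-j-1},3\cdot2^{-j+1})$. The odd intervals tile $(0,3/2)$, and so do the even ones. Hence $Z$ is independent of the parity of $X$. In particular, the extension of \eqref{eq:wang} to decreasing sequences of atoms stated in \citet[Section 1.1]{wang2024} fails. The reason is that reflecting $X$ also replaces $U$ by $1-U$.}

This leaves two questions about the reach of \eqref{eq:wang}. If well-ordering is dropped, which forms of dependence can disappear, and how strong can they be? If it is kept, how much of the dependence must remain?

We answer both by describing the channels that the transform can implement. Let $W$ be a finite-valued function of $X$. The quantile function gives a way to guess $W$ from $Z$ that succeeds with probability at least $q$, whatever the value of $W$. Theorem~\ref{thm:main} shows that there is no other restriction, apart from the case of equality. Every finite channel whose input can be guessed with worst-case probability greater than $q$ is exactly equivalent to a channel $W\to Z$, and a two-valued randomizer suffices. Well-ordering adds a triangular pattern of zeros. For finite-valued $X$ we obtain a necessary and sufficient condition.

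Three consequences follow.
\begin{enumerate}
\item Let $W$ be finite-valued and dependent on $Y$. This dependence has a critical level $1/(1+a)$, where $a$ measures the asymmetry of the conditional laws of $Y$ about their mean. Below that level the dependence can be erased after splitting $W$ into smaller atoms, and above it this is impossible (Corollary~\ref{cor:level}).
\item With $\kl$ denoting binary relative entropy, one always has
\[
I(Z;Y)\ge\kl\bigl(q,e^{-I(X;Y)}\bigr)\qquad\text{if } I(X;Y)>\log(1/q).
\]
Extended by zero, this bound is the best possible when $q\le1/2$ or $I(X;Y)\ge\log2$, even for finite-valued $X$ (Corollary~\ref{cor:curve}). In that range well-ordering gives no gain in the worst case.
\item For $q<1/2$, the supremum of $I(X;Y)$ subject to $Z\indep Y$ is $\log(1/q)$. If both variables are transformed at levels below $1/2$, the two amounts add. Randomizers with bounded densities suffice here (Corollary~\ref{cor:hidden}).
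\end{enumerate}
In all our constructions the level is prescribed, while the law of $U$ above $1$ depends on the channel to be simulated. We do not settle the case of equality for general $X$, nor the optimal information bound when $q>1/2$ and $I(X;Y)<\log2$.

Channels whose output is independent of $Y$ are studied under the name of perfect privacy. For finite alphabets, \citet{calmon2017} characterize when a nontrivial one exists, and \citet{rassouli2017} optimize several utilities, including the average guessing probability, by linear programming. There the channel is chosen freely. Here all its rows are affine images of one law, and their locations and scales are dictated by $F$. Removing the effect of this constraint is our main task. The inequality in item 2 is of Fano type, and its short proof is a standard change of measure; see \citet{gerchinovitz2020} for related inequalities and \citet{belzig2024} for reverse data processing with a fixed channel. To our knowledge, the simulation theorem and the resulting sharpness statements are new.

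We write $[k]=\{1,\dots,k\}$, and $e_w$ for the $w$th unit vector. Inequalities between vectors are coordinatewise. Logarithms are natural, and $\kl(s,t)=s\log\frac st+(1-s)\log\frac{1-s}{1-t}$. The mutual information $I(X;Y)$ is the supremum of the mutual informations between finite-valued measurable functions of $X$ and of $Y$.

\subsection{Roadmap and Sketches of Proofs}

Section~\ref{sec:lemmas} gives the definitions and three lemmas. Section~\ref{sec:main} proves Theorem~\ref{thm:main} and its corollaries. The construction has four steps.
\begin{enumerate}
\item[\textbf{Step 1.}] Let $U=1$ with probability $q$ and $U=1+\lambda$ otherwise. An atom with quantile interval $(b-p,b]$ is sent to $b$ or to $b+\lambda p$. We split the target channel in the same way, into a fraction $q$ that stays in place and a flow that moves the rest. The strict inequality for the guessing probability lets some of the flow drain into sinks.
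\item[\textbf{Step 2.}] We unfold the flow into a forest of intervals in which each child jumps exactly to the right endpoint of its parent. The size of a child then fixes its position, so the difficulty is to keep all the intervals disjoint. Because the flow drains, each subtree can be given a territory large enough to hold the territories of its children.
\item[\textbf{Step 3.}] The forest covers only part of $(0,1)$. Its defining relations survive increasing affine maps, so we fill the gaps with smaller copies until the intervals are the quantile intervals of a probability distribution.
\item[\textbf{Step 4.}] For a triangular channel, the flow can be started from a few small seeds and arranged without cycles. The forest is then finite.
\end{enumerate}

\section{Preliminary Lemmas}\label{sec:lemmas}

The three lemmas are proved in Appendices~\ref{app:basic} to~\ref{app:forest}. The first collects standard facts.

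A \emph{channel} is a Markov kernel $K$ from $[k]$ to a measurable output space. It is \emph{finite} if that space is finite. A \emph{garbling} of $K$ is a channel $KG$ with $G$ a Markov kernel. Two channels are \emph{equivalent} if each is a garbling of the other \citep{blackwell1953}. The \emph{minimax guessing probability} of $K$ is
\[
\gamma(K)=\sup_G\min_{w\in[k]}(KG)(w,w),
\]
where $G$ runs over kernels from the output space to $[k]$. We call $K$ \emph{triangular} if, after reordering the inputs, there are output events $E_1,\dots,E_k$ with $K(i,E_i)>0$ and $K(j,E_i)=0$ for all $j>i$.

Let $Q(u)=\inf\{x:F(x)\ge u\}$ when this infimum is finite, and $Q(u)=0$ otherwise.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item $Q(Z)=X$ almost surely on $\{U\le1\}\cup\{X\notin D_F\}$.
\item Equivalent channels have the same $\gamma$. If one of them is triangular, so is the other.
\item Let $K$ be finite and let $K'$ have countably many outputs. Suppose that each output $b$ of $K'$ is assigned an output $z(b)$ of $K$ and a number $c_b\ge0$ such that
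\[
K'(\cdot,b)=c_b\,K(\cdot,z(b)),\qquad \sum_{b:\,z(b)=z}c_b=1\quad\text{for every }z.
\]
Then $K$ and $K'$ are equivalent.
\end{enumerate}
\end{lemma}

The next lemma places one generation of the forest.

\begin{lemma}\label{lem:pack}
Let $\alpha_1,\dots,\alpha_n,c_1,\dots,c_n$ be positive and let $L>\sum_i\alpha_ic_i$. For every sufficiently small $\delta>0$ there are finitely many positive numbers $t_{ij}$, with $\sum_jt_{ij}=c_i$ for each $i$, such that the intervals $[t_{ij},(1+\delta\alpha_i)t_{ij}]$ are pairwise disjoint subsets of $(0,\delta L)$.
\end{lemma}

The last lemma needs two more definitions.
\begin{enumerate}
\item A \emph{flow} consists of disjoint nonempty finite sets $S$ (the \emph{types}) and $S_0$ (the \emph{sinks}), masses $m_\sigma>0$ for $\sigma\in S$, and numbers $\Phi(\sigma,\tau)\ge0$ for $\sigma\in S$ and $\tau\in S\cup S_0$, such that
\begin{equation}\label{eq:rows}
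\sum_{\tau\in S\cup S_0}\Phi(\sigma,\tau)=m_\sigma\qquad(\sigma\in S).
\end{equation}
Put $\bar m=\sum_{\sigma\in S}m_\sigma$. Set $m_\tau=1$ for sinks, and let $M(\sigma,\tau)=\Phi(\sigma,\tau)/m_\tau$. Write $M_S$ for the $S\times S$ block of $M$. The flow is \emph{transient} if $M_S$ has spectral radius less than $1$, and \emph{acyclic} if $M_S$ is nilpotent.

\item A \emph{configuration} for the flow, with parameter $\lambda>0$ and weight $c>0$, is an at most countable rooted forest of the following form. Each node $i$ has a kind $\tau_i\in S\cup S_0$, a size $p_i>0$ and a position $b_i$. The roots are exactly the nodes whose kind is a sink. The \emph{cell} of $i$ is $\{b_i\}$ if $i$ is a root, and $[b_i-p_i,b_i]$ otherwise. We require:
\begin{itemize}
\item[(C1)] the cells are pairwise disjoint subsets of $(0,1)$;
\item[(C2)] $b_j+\lambda p_j=b_i$ whenever $j$ is a child of $i$;
\item[(C3)] for each node $i$ and $\sigma\in S$, the children of $i$ of kind $\sigma$ have total size $M(\sigma,\tau_i)p_i$;
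\item[(C4)] for each $\tau\in S\cup S_0$, the nodes of kind $\tau$ have total size $c\,m_\tau$.
\end{itemize}
\end{enumerate}

\begin{lemma}\label{lem:forest}
\begin{enumerate}
\item A transient flow has a configuration of weight $1/\bar m$, for some $\lambda$.
\item An acyclic flow has a finite configuration of any given weight $c\in(0,1/\bar m)$, for some $\lambda$.
\item Suppose that the flow is transient, and that $\ell>0$ and $h_\tau\in(0,1]$ make all the numbers $N(\sigma,\tau)=\ell M(\sigma,\tau)/h_\tau$ integers. Then Claim 1 holds with some $\lambda>\ell$ and with {\rm(C2)} replaced by the following condition.
\begin{itemize}
\item[\rm(C2$'$)] The children of $i$ of kind $\sigma$ fall into $N(\sigma,\tau_i)$ groups. In each group, the intervals $(b_j+(\lambda-\ell)p_j,\,b_j+\lambda p_j]$ partition the \emph{window} $(b_i-h_{\tau_i}p_i,\,b_i]$.
\end{itemize}
\end{enumerate}
\end{lemma}

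\section{Main Result and its Corollaries}\label{sec:main}

A \emph{label} is a variable $W=g(X)$, where $g:\mathbb R\to[k]$ is Borel and each $\pi_w=P(W=w)$ is positive. We call $w\mapsto P(Z\in\cdot\mid W=w)$ a \emph{Brockwell channel}. Its level is that of $U$, and its label law is $\pi$.

\begin{theorem}\label{thm:main}
Fix $q\in(0,1)$, a positive probability vector $\pi$ on $[k]$, and a finite channel $K$ on $[k]$. Say that $(X,W,U)$ \emph{realizes} $K$ if its Brockwell channel has level $q$, has label law $\pi$, and is equivalent to $K$.
\begin{enumerate}
\item If $K$ has a realization, then $\gamma(K)\ge q$. If it has one in which $D_F$ is well-ordered by $\le$, then $K$ is also triangular.
\item If $\gamma(K)>q$, then $K$ has a realization with $X$ discrete and $U$ two-valued.
\item $K$ has a realization with $X$ finite-valued if and only if $K$ is triangular and $\gamma(K)>q$. In that case $U$ can be taken two-valued.
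\item If $\gamma(K)>q$ and the entries of $\pi$ and $K$ are rational, then some garbling of $K$ is a Brockwell channel of level $q$ and label law $\pi$, with $X$ discrete and with $U$ having a bounded, compactly supported density.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Claim 1.} By Lemma~\ref{lem:basic}, the guess $g(Q(Z))$ is correct on $\{U\le1\}$. This event has probability $q$ and is independent of $W$. Hence $\gamma(K)\ge q$.

For triangularity we use the first-atom idea of \citet{wang2024}. It suffices to show that every nonempty $T\subseteq[k]$ contains a label $w$ for which some event $\{Z\in E\}$ has positive probability given $w$, and probability zero given any other label in $T$. The required ordering then results from removing such labels one at a time.

If no atom has its label in $T$, take any $w\in T$ and $E=\{u:g(Q(u))=w\}$, and apply Lemma~\ref{lem:basic}. Otherwise let $x_0$ be the least atom with label in $T$, and take $w=g(x_0)$ and $E=(F(x_0-),F(x_0)]$. Then $Z\in E$ on $\{X=x_0,\,U\le1\}$. On $\{W\in T\setminus\{w\}\}$ there are two possibilities. If $X$ is an atom, then $X>x_0$ and $Z>F(X-)\ge F(x_0)$. If it is not, then almost surely $Q(Z)=X\ne x_0$, whereas $Q=x_0$ on $E$. In both cases $Z\notin E$.

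\medskip
\textbf{Necessity in Claim 3.} Triangularity follows from Claim 1. By the minimax theorem, there is a probability vector $\xi$ with $\gamma(K)=\max_G\sum_w\xi_w(KG)(w,w)$. Let $x^*$ be the largest atom with $\xi_{g(x^*)}>0$. Guess $g(Q(Z))$ if $Z\le F(x^*)$, and $g(x^*)$ otherwise. For every label in the support of $\xi$, this guess is correct on $\{U\le1\}$. It is also correct on $\{X=x^*,\,U>1\}$, which has positive probability. Its $\xi$-averaged success probability therefore exceeds $q$. Since the Brockwell channel is a garbling of $K$, we get $\gamma(K)>q$.

\medskip
\textbf{Preparation for the constructions.} Assume $\gamma(K)>q$, and choose $G$ with $(KG)(w,w)>q$ for all $w$. Append the guess produced by $G$ to the output of $K$, and delete the outputs that never occur. This gives an equivalent channel. We may therefore assume that $K$ has a finite output set $\Out$ and a map $d:\Out\to[k]$ with
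\[
s_w:=\sum_{z:\,d(z)=w}K(w,z)>q\qquad(w\in[k]).
\]
Define vectors $J_z\in\mathbb R^k$ by $J_z(w)=\pi_wK(w,z)$, so that $\sum_zJ_z=\pi$. Let $\Out_+=\{z:K(d(z),z)>0\}$. Put $\theta_z=q/s_{d(z)}$ on $\Out_+$ and $\theta_z=0$ elsewhere. Then $\theta:=\max_z\theta_z<1$, and
\begin{equation}\label{eq:theta}
\sum_{z:\,d(z)=w}\theta_zK(w,z)=q\qquad(w\in[k]).
\end{equation}

For a flow whose types $\sigma$ carry labels $d(\sigma)\in[k]$, define
\begin{equation}\label{eq:A}
A_\tau=\begin{cases}
q\,m_\tau e_{d(\tau)}+(1-q)\sum_{\sigma\in S}\Phi(\sigma,\tau)e_{d(\sigma)},&\tau\in S,\\[2pt]
(1-q)\sum_{\sigma\in S}\Phi(\sigma,\tau)e_{d(\sigma)},&\tau\in S_0.
\end{cases}
\end{equation}
Take a configuration of weight $1$, and let $P(U=1)=q$ and $P(U=1+\lambda)=1-q$. Suppose that for every non-root $j$, the variable $X$ has an atom at $b_j$ of mass $p_j$ and label $d(\tau_j)$, with $F(b_j)=b_j$. This atom is sent to $b_j$ with probability $q$, and by (C2) to the position of its parent otherwise. If no other value of $X$ is sent to the position of a node, then (C1), (C3) and (C4) give
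\begin{equation}\label{eq:joint}
\bigl(P(W=w,\,Z=b_i)\bigr)_{w\in[k]}=\frac{p_i}{m_{\tau_i}}A_{\tau_i},
\qquad \sum_{i:\,\tau_i=\tau}\frac{p_i}{m_\tau}=1 .
\end{equation}
By Lemma~\ref{lem:basic}, we should thus look for a flow whose vectors $A_\tau$ subdivide the vectors $J_z$.

\medskip
\textbf{Claim 2.} Take $S=\Out_+$, with labels $d$ and masses $m_z=J_z(d(z))/s_{d(z)}$. The masses with label $w$ add up to $\pi_w$, so $\bar m=1$. Take one sink $\bar z$ for each $z\in\Out$, and put
\begin{align*}
\Phi(\sigma,z)&=\frac{m_\sigma}{1-q}\,\theta_zK(d(\sigma),z)\,\I\{d(\sigma)\ne d(z)\}&&(z\in\Out_+),\\
\Phi(\sigma,\bar z)&=\frac{m_\sigma}{1-q}\,(1-\theta_z)K(d(\sigma),z)&&(z\in\Out).
\end{align*}
Equation \eqref{eq:theta} gives \eqref{eq:rows}. Every type sends positive mass to the sinks, so the matrix $(\Phi(\sigma,\tau)/m_\sigma)_{\sigma,\tau\in S}$ has all row sums below $1$. It is similar to $M_S$, and the flow is therefore transient. Substitution in \eqref{eq:A} gives
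\begin{equation}\label{eq:split}
A_z=\theta_zJ_z,\qquad A_{\bar z}=(1-\theta_z)J_z .
\end{equation}

Lemma~\ref{lem:forest} supplies a configuration of weight $1$. For each non-root $j$, let $P(X=b_j)=p_j$ and $g(b_j)=d(\tau_j)$. By (C4) this is a probability distribution with label law $\pi$. The cells are disjoint subsets of $(0,1)$ of total length $1$, so $F(b_j)=b_j$. Now \eqref{eq:joint}, \eqref{eq:split} and Lemma~\ref{lem:basic} show that the Brockwell channel is equivalent to $K$.

\medskip
\textbf{Sufficiency in Claim 3.} Order the inputs so that there are outputs $z_1,\dots,z_k$ with $J_{z_i}(i)>0$ and $J_{z_i}(j)=0$ for $j>i$. Let $\eta\in(0,1)$ be small and put $\varepsilon=\eta J_{z_1}(1)$, so that $\varepsilon e_1=\eta J_{z_1}$. We reserve mass $\varepsilon$ of label $1$ for filling gaps at the end.

We now list the types in order. For each we give a label and the intended vector $A_\tau$, and we always set $m_\tau=A_\tau(d(\tau))/q$.
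\begin{itemize}
\item[(i)] First come $k$ \emph{seeds}. Seed $i$ has label $i$ and vector $A_i=\eta^iJ_{z_i}$.
\item[(ii)] Put $\kappa_w=1-(m_w+\varepsilon\I\{w=1\})/\pi_w$, where $m_w$ is the mass of seed $w$. Next come $n$ \emph{rounds}. Each round has a new type for every $z\in\Out_+$, with label $d(z)$ and vector $\kappa_{d(z)}\theta_zJ_z/n$.
\end{itemize}
We take $\eta$ so small that $\kappa_w>\theta$ for all $w$ and $\theta+(k+1)\eta<1$. By \eqref{eq:theta}, the types with label $w$ in one round have total mass $\kappa_w\pi_w/n$. Hence
\begin{equation}\label{eq:mass}
\sum_{\tau\in S}m_\tau e_{d(\tau)}=\pi-\varepsilon e_1 .
\end{equation}

Say that type $\tau$ \emph{demands} the vector $\Delta_\tau=A_\tau-qm_\tau e_{d(\tau)}\ge0$, which is $A_\tau$ with its own coordinate set to zero, and \emph{supplies} the vector $(1-q)m_\tau e_{d(\tau)}$. The \emph{stock} before $\tau$ is the earlier supply minus the earlier demand,
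\[
B_\tau=\sum_{\sigma\text{ before }\tau}\bigl(m_\sigma e_{d(\sigma)}-A_\sigma\bigr).
\]
We claim that $\Delta_\tau\le B_\tau$ for every type, if $\eta$ is small and then $n$ is large.

Coordinate $w$ of the stock is zero until seed $w$ has been passed. From then to the end of the seeds it equals $(1-q)m_w-O(\eta^{w+1})$, and $m_w$ is a positive constant times $\eta^w$. The demand of seed $i$ is $O(\eta^i)$ and vanishes in all coordinates $w\ge i$. So for small $\eta$ the claim holds for the seeds, and the stock $B^*$ after the last seed is positive in every coordinate. Fix such an $\eta$, and choose $n$ with $\pi/n\le B^*$. The vectors $A_\tau$ of one round sum to at most $\theta\pi/n$. A full round thus raises coordinate $w$ of the stock by at least $(\kappa_w-\theta)\pi_w/n>0$. Every round therefore starts with stock at least $B^*$, which covers its entire demand. This proves the claim.

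Collecting the multiples of each $J_z$ used so far, write $\varepsilon e_1+\sum_{\tau\in S}A_\tau=\sum_zu_zJ_z$. Here $u_z\le\theta+(k+1)\eta<1$. By \eqref{eq:mass}, the final stock is $\sum_z(1-u_z)J_z$. Append to the list one sink $\bar z$ for each $z$, with demand $A_{\bar z}=(1-u_z)J_z$. Meet the demands in order from the unspent supplies of earlier types, and let $(1-q)\Phi(\sigma,\tau)$ be the amount that $\tau$ takes from $\sigma$. All supplies are exhausted at the end, so \eqref{eq:rows} holds. We obtain an acyclic flow with $\bar m=1-\varepsilon$, whose vectors \eqref{eq:A} are the intended ones. By Lemma~\ref{lem:forest} it has a finite configuration of weight $1$.

Remove from $(0,1]$ the intervals $(b_j-p_j,b_j]$ of the non-roots. Finitely many gaps $(v,v']$ remain, of total length $\varepsilon$. Each $v'$ is either $1$ or the left endpoint of the cell of a non-root, so by (C1) it is not the position of a node. In each gap choose $x\in(v,v')$ such that none of
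\[
x,\qquad x+\lambda(x-v),\qquad v'+\lambda(v'-x)
\]
is the position of a node. Only finitely many $x$ are excluded. Give $X$ the atoms $b_j$ as before, and in each gap give it atoms at $x$ and $v'$, with masses $x-v$ and $v'-x$ and with label $1$.

Then $X$ is finite-valued, $F$ fixes every atom, and the label law is $\pi$ by \eqref{eq:mass}. The added atoms are never sent to the position of a node, so \eqref{eq:joint} holds. The remaining values of $Z$ have joint vectors proportional to $e_1$, with sum $\varepsilon e_1=\eta J_{z_1}$. The multiples of each $J_z$ thus add up to $u_z+(1-u_z)=1$, and Lemma~\ref{lem:basic} gives equivalence to $K$.

\medskip
\textbf{Claim 4.} The matrix $G$ in the preparation can be chosen rational, so $K$ stays rational. Use the flow of Claim 2. Its masses are rational. Each $M(\sigma,z)$ is a rational multiple of $q/(1-q)$, so we can choose $\ell>0$ making all $\ell M(\sigma,z)$ integers. Put $h_z=1$ for types. For a fixed sink $\bar z$, the numbers $M(\sigma,\bar z)$ are rational multiples of $(1-\theta_z)/(1-q)$. So we can choose $h_{\bar z}\in(0,1]$ making all $\ell M(\sigma,\bar z)/h_{\bar z}$ integers.

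Apply Claim 3 of Lemma~\ref{lem:forest}, define $X$ and $g$ as in Claim 2, and give $U$ the density
\[
q\,\I_{(0,1]}+\frac{1-q}{\ell}\,\I_{(1+\lambda-\ell,\,1+\lambda]} .
\]
Its level is $q$ because $\lambda>\ell$. The atom $b_j$ contributes density $q$ to $Z$ on its own window, and density $(1-q)/\ell$ on $(b_j+(\lambda-\ell)p_j,\,b_j+\lambda p_j]$. By (C2$'$), the vector of measures $(P(W=w,\,Z\in\cdot))_w$ is therefore
\[
\sum_i\frac{p_i}{m_{\tau_i}}A_{\tau_i}\,\nu_i,
\]
where $\nu_i$ is the uniform law on the window of $i$. By \eqref{eq:split} and Lemma~\ref{lem:basic}, the channel that outputs the node $i$ with joint vector $(p_i/m_{\tau_i})A_{\tau_i}$ is equivalent to $K$. The Brockwell channel is its garbling by $i\mapsto\nu_i$.
\end{proof}

To apply the theorem to a given pair $(W,Y)$, call a real variable $X$ a \emph{splitting} of $W$ if $W$ is a Borel function of $X$ and $X\indep Y\mid W$. A splitting has the same dependence on $Y$ as $W$ has: the conditional law of $Y$ is unchanged, and $I(X;Y)=I(W;Y)$. Each $X$ constructed in Theorem~\ref{thm:main} becomes a splitting, on an enlarged probability space, if we draw it from its conditional law given the label, using fresh randomness. Then $Z\indep Y\mid W$. If $W'$ is the output of $K$ on input $W$, it follows that $I(Z;Y)=I(W';Y)$ in Claims 2 and 3, and that $I(Z;Y)\le I(W';Y)$ in Claim 4.

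Let $W$ have a positive law $\pi$ on $[k]$, and let $Y$ be a random element that is not independent of $W$. The signed measures
\[
v_w=P(Y\in\cdot\mid W=w)-P(Y\in\cdot)
\]
span a nonzero finite-dimensional space $V$, and $\sum_w\pi_wv_w=0$. Define the \emph{asymmetry} $a=a(W,Y)$ as the least constant such that
\begin{equation}\label{eq:asym}
\sum_w\pi_wf(-v_w)\le a\sum_w\pi_wf(v_w)
\end{equation}
for every sublinear (convex and positively homogeneous) $f:V\to\mathbb R$. Both sums are nonnegative, by Jensen's inequality.

\begin{corollary}\label{cor:level}
For such a pair $(W,Y)$ we have $1\le a\le\dim V$. Let $q\in(0,1)$.
\begin{enumerate}
\item If $q>1/(1+a)$, then no splitting of $W$ and no randomizer of level $q$ give $Z\indep Y$.
\item If $q<1/(1+a)$, then a discrete splitting and a two-valued randomizer of level $q$ do. If in addition $Y$ is finite-valued and the joint probabilities are rational, the randomizer can instead have a bounded density.
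\end{enumerate}
\end{corollary}

\begin{proof}
Taking a norm for $f$ gives $a\ge1$. The cone of vectors $c\ge0$ with $\sum_wc_wv_w=0$ is generated by its extreme rays, each of which has at most $\dim V+1$ nonzero coordinates. For such a $c$, sum the inequality $c_wf(-v_w)\le\sum_{w'\ne w}c_{w'}f(v_{w'})$ over the support of $c$. This gives \eqref{eq:asym} with weights $c$ and constant $\dim V$. Since $\pi$ lies in the cone, $a\le\dim V$.

Suppose that $Z\indep Y$, and let $L(w,w')=P(g(Q(Z))=w'\mid W=w)$. Then $L(w,w)\ge q$, and $\sum_w\pi_wL(w,w')v_w=0$ for each $w'$. Thus
\[
-q\,\pi_{w'}v_{w'}=\sum_w\bigl(L(w,w')-q\I\{w=w'\}\bigr)\pi_wv_w,
\]
with nonnegative coefficients. Applying $f$ and summing over $w'$ gives $a\le(1-q)/q$, which proves Claim 1.

For Claim 2 we use the separation argument familiar from the comparison of experiments \citep{blackwell1953}. There is a stochastic $k\times k$ matrix $R$ with
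\[
a\sum_w\pi_wR(w,w')v_w=-\pi_{w'}v_{w'}\qquad(w'\in[k]).
\]
Indeed, as $R$ varies, the left sides form a compact convex subset of $V^k$. If this set missed the right side, there would be linear functionals $f_1,\dots,f_k$ with
\[
\sum_{w'}\pi_{w'}f_{w'}(-v_{w'})>a\sum_w\pi_w\max_{w'}f_{w'}(v_w),
\]
and $f=\max_{w'}f_{w'}$ would violate \eqref{eq:asym}. The channel $K=(\mathrm{Id}+aR)/(1+a)$ has output independent of $Y$, and $\gamma(K)\ge1/(1+a)>q$. Apply Claim 2 of Theorem~\ref{thm:main}.

In the rational case, fix a rational $q'\in(q,1/(1+a))$. The stochastic matrices with diagonal at least $q'$ and output independent of $Y$ form a nonempty rational polytope. Apply Claim 4 of Theorem~\ref{thm:main} to one of its vertices.
\end{proof}

\begin{remark}
If $Y$ has $n$ values, then $\dim V\le n-1$, so the dependence can be erased at every level below $1/n$. If $Y=W$, the critical level is exactly $1/k$, whatever $\pi$ is. To see this, take $f(v)=\max_y(-v(\{y\})/\pi_y)$. Then $f(v_w)=1$ and $f(-v_w)=1/\pi_w-1$, so $a\ge k-1$.
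\end{remark}

For $q\in(0,1)$ define
\[
\psi_q(t)=\kl\bigl(q,\min\{q,e^{-t}\}\bigr)\qquad(0\le t\le\infty).
\]
This function is continuous and nondecreasing, and it vanishes exactly on $[0,\log(1/q)]$.

\begin{corollary}\label{cor:curve}
Let $q\in(0,1)$.
\begin{enumerate}
\item For all $(X,Y)$ and every randomizer of level $q$, we have $I(Z;Y)\ge\psi_q(I(X;Y))$.
\item Let $0\le t<\infty$, and suppose that $q\le1/2$ or $t\ge\log2$. Then, over all $(X,Y)$ and all randomizers of level $q$,
\[
\inf\{I(Z;Y):I(X;Y)\ge t\}=\psi_q(t).
\]
The infimum is the same over finite-valued $X,Y$ and two-valued randomizers.
\end{enumerate}
\end{corollary}

\begin{proof}
For Claim 1 it suffices, by data processing and the continuity of $\psi_q$, to prove $I(\widehat W;Y)\ge\psi_q(I(W;Y))$ when $Y$ is finite-valued, $W=g(X)$ is a label, and $\widehat W=g(Q(Z))$. Let $\Lambda(w,y)=P(Y=y\mid W=w)/P(Y=y)$, and put $s=I(W;Y)=E\log\Lambda(W,Y)$. For $c\ge0$ and each $w$, the function $y\mapsto P(Y=y)(1+c\Lambda(w,y))/(1+c)$ is a probability mass function. Nonnegativity of relative entropy gives the first inequality in
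\begin{align*}
I(\widehat W;Y)&\ge E\log\bigl(1+c\Lambda(\widehat W,Y)\bigr)-\log(1+c)\\
&\ge q\,E\log\bigl(1+c\Lambda(W,Y)\bigr)-\log(1+c)\\
&\ge q\log(1+ce^s)-\log(1+c).
\end{align*}
The second restricts a nonnegative integrand to $\{U\le1\}$. The third is Jensen's inequality for the convex function $x\mapsto\log(1+ce^x)$. If $e^{-s}<q$, the choice $c=(q-e^{-s})/(1-q)$ makes the last line equal to $\kl(q,e^{-s})$. Otherwise there is nothing to prove.

For Claim 2, let $\rho=r/n\le1/2$ with $r,n$ positive integers. Let $W$ be a uniform $r$-element subset of $[n]$, and let $Y$ be a uniform element of $W$. Then $I(W;Y)=\log(1/\rho)$. Let $K_{q'}$ be the channel that returns $W$ with probability $q'$, and otherwise returns a uniform $r$-element set disjoint from $W$. Given its output $W'$, the variable $Y$ lies in $W'$ with probability $q'$. By symmetry it is uniform inside $W'$ and uniform outside $W'$. Hence
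\begin{equation}\label{eq:kneser}
I(W';Y)=\kl(q',\rho),\qquad\gamma(K_{q'})\ge q'.
\end{equation}

Take $q'\in(q,1)$. Modify $K_{q'}$ so that, with probability $\eta>0$, it instead reveals $W$ in a separate output alphabet. The modified channel is triangular, and its guessing probability is at least $q'$. Claim 3 of Theorem~\ref{thm:main} gives a finite-valued splitting $X$ and a two-valued randomizer with
\[
I(X;Y)=\log(1/\rho),\qquad I(Z;Y)=(1-\eta)\kl(q',\rho)+\eta\log(1/\rho).
\]
By hypothesis $\min\{q,e^{-t}\}\le1/2$. Let $\rho$ increase to this number through rationals, and let $q'\downarrow q$ and $\eta\downarrow0$. Then $I(X;Y)\ge t$ throughout, and $I(Z;Y)\to\psi_q(t)$.
\end{proof}

The channel $K_{q'}$ is a lazy random walk on a Kneser graph. The vanishing of $I(W';Y)$ at $q'=\rho$ reflects the eigenvalue $-r/(n-r)$ of the simple walk, as in the spectral proof of the Erd\H{o}s--Ko--Rado theorem by \citet{lovasz1979}. The same example gives our last result, whose second and third claims concern the two-variable setting of \citet[Corollary 4.1]{wang2024}.

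\begin{corollary}\label{cor:hidden}
Let $q,q_X,q_Y\in(0,1/2)$.
\begin{enumerate}
\item Over all $(X,Y)$ and all randomizers of level $q$,
\[
\sup\{I(X;Y):Z\indep Y\}=\log(1/q).
\]
\item Let $Z_X,Z_Y$ be the transforms of real variables $X,Y$ with randomizers $U_X,U_Y$ of levels $q_X,q_Y$, where $U_X$, $U_Y$ and $(X,Y)$ are mutually independent. Over all such choices,
\[
\sup\{I(X;Y):Z_X\indep Z_Y\}=\log\frac1{q_Xq_Y}.
\]
\item In the setting of Claim 2, for every $\varepsilon>0$ there are finite-valued $X,Y$ and two-valued $U_X,U_Y$ with $I(Z_X;Z_Y)<\varepsilon$ and $I(X;Y)>\log\frac1{q_Xq_Y}-\varepsilon$.
\end{enumerate}
The suprema in Claims 1 and 2 are the same over discrete $X,Y$ and randomizers with bounded densities.
\end{corollary}

\begin{proof}
The upper bound in Claim 1 follows from Corollary~\ref{cor:curve}. For the lower bound, take a rational $\rho\in(q,1/2]$ and $q'=\rho$ in \eqref{eq:kneser}. The output is independent of $Y$, so Claim 4 of Theorem~\ref{thm:main} gives $Z\indep Y$ with $I(X;Y)=\log(1/\rho)$. Let $\rho\downarrow q$.

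For the upper bound in Claim 2, let $L_1,L_2$ be labels of $X,Y$, and let $\widehat L_1,\widehat L_2$ be their quantile guesses from $Z_X,Z_Y$. The guesses are independent, and both are correct on $\{U_X\le1,\,U_Y\le1\}$. Therefore
\[
q_Xq_Y\,P(L_1=i,\,L_2=j)\le P(\widehat L_1=i)\,P(\widehat L_2=j).
\]
The mutual information $I(L_1;L_2)$ is at most the relative entropy of the law of $(L_1,L_2)$ with respect to any product law. Hence it is at most $\log(1/(q_Xq_Y))$.

For the lower bound, take independent pairs $(W_1,Y_1)$ and $(W_2,Y_2)$ as in \eqref{eq:kneser}, with rational ratios $\rho_1\in(q_X,1/2]$ and $\rho_2\in(q_Y,1/2]$. Put $L_1=(W_1,Y_2)$ and $L_2=(W_2,Y_1)$, so that $I(L_1;L_2)=\log(1/(\rho_1\rho_2))$. On $L_i$ use the channel that applies $K_{\rho_i}$ to the first coordinate and keeps the second. The four variables $W_1',Y_1,W_2',Y_2$ are independent, so the two outputs are independent. Apply Claim 4 of Theorem~\ref{thm:main} to each channel, and draw $X$ given $L_1$ and $Y$ given $L_2$ with independent randomness. Then $Z_X\indep Z_Y$ and $I(X;Y)=I(L_1;L_2)$. Let $\rho_1\downarrow q_X$ and $\rho_2\downarrow q_Y$.

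For Claim 3, fix $\rho_1,\rho_2$ close enough to these limits. Let each of the two channels reveal its input with probability $\eta$, as in the preceding proof, and apply Claim 3 of Theorem~\ref{thm:main}. Then $I(Z_X;Z_Y)$ equals the mutual information between the two modified outputs. The alphabets are fixed and finite, so this tends to $0$ with $\eta$.
\end{proof}

\begin{appendices}

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\begin{proof}
If $x$ is an atom, then $Q=x$ on $(F(x-),F(x)]$. This interval contains $Z$ when $X=x$ and $U\le1$. If $X\notin D_F$, then $Z=F(X)$. If in addition $Q(F(X))\ne X$, there is a rational $r<X$ with $F(r)=F(X)$. For each $r$, the set $\{x>r:F(x)=F(r)\}$ is a countable union of intervals $(r,x]$ of probability zero. This proves Claim 1.

Garbling cannot increase $\gamma$, since a composition of kernels is a kernel. If the events $E_i$ show that $KG$ is triangular, then the events $\{z:G(z,E_i)>0\}$ show that $K$ is triangular. This proves Claim 2.

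In Claim 3, the map $b\mapsto z(b)$ garbles $K'$ into $K$. In the other direction, send $z$ to each $b$ with $z(b)=z$ with probability $c_b$.
\end{proof}

\section{Proof of Lemma~\ref{lem:pack}}\label{app:pack}

\begin{proof}
Choose disjoint intervals $[u_i,v_i]\subset(0,L)$ with $v_i-u_i>\alpha_ic_i$. We place the $i$th family inside $[\delta u_i,\delta v_i]$, and drop the index $i$.

Fix $\alpha'>\alpha$ with $u+\alpha'c<v$, and put $r=1+\delta\alpha'$. Let $N$ be the largest integer with $r^N\le1+\alpha'c/u$. For small $\delta$ we have $N\ge1$. Put $x=\alpha'c/(r^N-1)$. Then $x\ge u$, and $x\to u$ as $\delta\to0$. Define $t_j=\delta xr^j$ for $0\le j<N$. Their sum is $x(r^N-1)/\alpha'=c$. The intervals $[t_j,(1+\delta\alpha)t_j]$ are disjoint because $1+\delta\alpha<r$. They lie in
\[
[\delta x,\,\delta xr^N]=[\delta x,\,\delta(x+\alpha'c)],
\]
which is contained in $[\delta u,\delta v]$ for all small $\delta$.
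\end{proof}

\section{Proof of Lemma~\ref{lem:forest}}\label{app:forest}

The nested intervals below form a graph-directed construction in the manner of \citet{mauldin1988}. The added constraint is (C2), which ties the position of each child to its size.

\begin{proof}
\textbf{Step 1: one generation.} By transience, the row vector $(\alpha_\sigma)_{\sigma\in S}=\mathbf 1^{\mathsf T}\sum_{n\ge0}M_S^n$ is finite. It satisfies
\begin{equation}\label{eq:alpha}
\alpha_\tau=1+\sum_{\sigma\in S}\alpha_\sigma M(\sigma,\tau)
\end{equation}
for $\tau\in S$. Define $\alpha_\tau$ for sinks by the same formula.

For each $\tau\in S\cup S_0$, apply Lemma~\ref{lem:pack} to the positive numbers among the $M(\sigma,\tau)$, with coefficients $\alpha_\sigma$ and $L=\alpha_\tau$. One $\delta$ serves for all $\tau$. We obtain a finite list $\mathcal L_\tau$ of pairs $(\sigma,t)$, possibly empty, with two properties. The numbers $t$ paired with $\sigma$ add up to $M(\sigma,\tau)$. The intervals
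\begin{equation}\label{eq:slots}
[t,(1+\delta\alpha_\sigma)t],\qquad(\sigma,t)\in\mathcal L_\tau,
\end{equation}
are disjoint subsets of $(0,\delta\alpha_\tau)$. Choose $\lambda$ such that $\lambda\delta>1$ and $\lambda t>1$ for all $t$ in all the lists.

\medskip
\textbf{Step 2: the forest.} A node of kind $\tau$, size $p$ and position $b$ receives the \emph{territory} $[b-\lambda\delta\alpha_\tau p,\,b]$, which contains its cell. For each $(\sigma,t)\in\mathcal L_\tau$, give it a child of kind $\sigma$, size $tp$ and position $b-\lambda tp$. Then (C2) and (C3) hold. The territory of this child is
\[
b-\lambda p\,[t,(1+\delta\alpha_\sigma)t].
\]
By \eqref{eq:slots}, the territories of the children are disjoint and lie in the territory of the parent. They miss the cell of the parent because $\lambda t>1$.

Start with one root for each sink, all of the same size $c_0$. Take $c_0$ small, and place the roots so that their territories are disjoint subsets of $(0,1)$. Generate all descendants by the rule above. The nesting of territories gives (C1).

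Let $r_\sigma=\sum_{\tau\in S_0}M(\sigma,\tau)$ and $m=(m_\sigma)_{\sigma\in S}$. Equation \eqref{eq:rows} reads $m=M_Sm+r$. By (C3), the vector of total sizes by type in generation $n\ge1$ is $c_0M_S^{n-1}r$. These vectors sum to $c_0m$. Thus (C4) holds with weight $c_0$. If the flow is acyclic, the forest is finite.

Let $\Gamma$ be the closure of the union of the cells. It is a compact subset of $(0,1)$. For each $n$, it is contained in the finite union of the cells of generations below $n$ and the territories of generation $n$. By \eqref{eq:alpha}, the territories of the children of a node of kind $\tau$ occupy the fraction $1-1/\alpha_\tau$ of its own territory. So the total length of the territories of generation $n$ tends to zero. Hence the Lebesgue measure of $\Gamma$ equals the total length of the cells, which is $\beta=c_0\bar m\in(0,1)$.

\medskip
\textbf{Step 3: filling the gaps.} Apply an increasing affine map to all positions, and multiply all sizes by its slope. This preserves (C2), (C3) and the disjointness of the cells, and it multiplies the weight by the slope.

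Count the forest of Step 2 as the first stage. At the second stage, copy it into each component of $(0,1)\setminus\Gamma$ by the increasing affine bijection from $(0,1)$ onto that component. Remove the copies of $\Gamma$, and repeat in the open set that remains. After $n$ stages, this open set has measure $(1-\beta)^n$, and the forests placed so far form a configuration of weight
\[
c_0\sum_{i=0}^{n-1}(1-\beta)^i=\frac{1-(1-\beta)^n}{\bar m}.
\]
The union over all stages proves Claim 1. If the flow is acyclic, each stage adds finitely many nodes. Stop once the weight is at least $c$, and shrink the configuration toward $0$ until its weight is exactly $c$. This proves Claim 2.

\medskip
\textbf{Step 4: windows.} For Claim 3, divide each $M(\sigma,\tau)$ into $N(\sigma,\tau)$ portions equal to $h_\tau/\ell$, and apply Lemma~\ref{lem:pack} in Step 1 to these portions. Each portion gives a group $t_1,t_2,\dots$ with $\ell\sum_jt_j=h_\tau$. Put $o_j=\ell\sum_{j'<j}t_{j'}\in[0,1)$. In Step 2, place the corresponding child at $b-\lambda t_jp-o_jp$ instead of $b-\lambda t_jp$. Its interval in (C2$'$) is then
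\[
\bigl(b-o_jp-\ell t_jp,\ b-o_jp\bigr],
\]
and the intervals of one group partition $(b-h_\tau p,\,b]$.

The territory of each child has moved left by less than $p$. Enlarge $\lambda$ so that $\lambda>\ell$ and so that, for every $\tau$, the distances between the intervals \eqref{eq:slots}, and their distances to $\delta\alpha_\tau$, all exceed $1/\lambda$. The moved territories are then still disjoint, still lie in the territory of the parent, and still miss its cell. No size has changed, and (C2$'$) is preserved by increasing affine maps. The rest of Steps 2 and 3 applies unchanged.
\end{proof}

\end{appendices}

\end{document}
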